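# Quantum Recurrent Embedding Neural Networks Need a Logarithmic Processing Register

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum recurrent embedding neural network (QRENN) trains only a small processing register, which controls repeated applications of $n$-qubit data unitaries. The theory of the model allows $O(\log n)$ processing qubits, while its experiments use one or two. In this work, we ask whether extra embedding slots can make up for a narrower register. We prove that the cost is quasi-polynomial, already for two non-commuting data unitaries. We construct a classification task that $\log_2 n+1$ processing qubits solve with at most $n^2$ slots and constant margin. With $(1-\delta)\log_2 n$ processing qubits, the task requires $n^{\Omega(\log n/\log\log n)}$ slots, even with inverse queries, arbitrary probes and adaptive repetition. Conversely, two processing qubits approximate every polynomial-depth, logarithmic-width QRENN with $n^{O(\log n)}$ slots. The lower bound is unconditional, and it extends to three involutory Hamiltonians with trainable evolution times.

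## 1 Introduction

Wide trainable quantum circuits tend to have exponentially small gradients [2], an effect now largely understood through dynamical Lie algebras [3]. One remedy is to train only a few qubits. In the QRENN of Jing, Huang, Shi, Zhang and Wang [1], all trainable gates act on an $m$-qubit processing register. The $n$-qubit embedding register is touched only by controlled data unitaries. Their analysis treats commuting data with $m=O(\log n)$, and their experiments succeed with $m\le2$.

This leaves open what the logarithmic register is for. Can a deeper network on two qubits do the same job? Lie-algebraic controllability suggests that it can: enlarging an accessible subsystem of dimension at least three yields no new operations on the original system [4]. However, controllability does not count queries.

Ancilla costs have also been studied for block encodings and multivariate quantum signal processing, where general synthesis methods are now available [5, 6]. Logarithmic ancilla lower bounds are known for exact linear combinations and products in prescribed circuit forms [7, 8]. Exact, degree-preserving realizations of noncommutative polynomials can require a large ancilla dimension [9]. Closest to our question, Zhang and Shao [10] obtain ancilla–depth and ancilla–query tradeoffs by counting and rank arguments. Query–space tradeoffs for short outputs are known for classical oracles [11, 12].

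A superpolynomial gap below logarithmic width needs another mechanism. Rank arguments in the style of Nisan [13] bound a quantity polynomial in $2^m$ and the depth, and this quantity is already polynomial for the wider network. The question resembles Nisan's problem of separating noncommutative formulas from branching programs. The separations in [14, 15] concern exact computation by structured or homogeneous formulas. A QRENN may approximate, invert its inputs, and cancel words far longer than its target.

In this work, we show that the worst-case cost of narrowing a polynomial-depth QRENN from about $\log n$ to $(1-\delta)\log n$ processing qubits lies between
$$n^{\Omega(\log n/\log\log n)}\quad\text{and}\quad n^{O(\log n)}$$
slots. To our knowledge, this is the first superpolynomial query separation between two control registers that both have $O(\log n)$ qubits. The main tool is a light-cone bound. We construct a chain of projections along which the wide network moves at unit speed, and we prove that narrow circuits barely move along it.

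## 2 Preliminaries

**Quantum recurrent embedding neural networks.** The data are a pair $U=(U_0,U_1)$ of $n$-qubit unitaries. A *slot* is a gate
$$\Pi\otimes g+(I-\Pi)\otimes I,\qquad g\in\{U_0^{\pm1},U_1^{\pm1}\},$$
where $\Pi$ is a projection on the processing register. The main text of [1] uses rank-one $\Pi$, and its appendix allows higher rank. Our lower bounds allow any rank, and our constructions use rank one.

An *$(m,L)$-network* has three parts:

- a product $V$ of at most $L$ slots and arbitrary unitaries on $m$ processing qubits;
- an observable $O$ on those qubits, with $\|O\|\le1$;
- an $n$-qubit probe state $\rho$.

Its output is
$$f(U)=\operatorname{Tr}\big[V(|0^m\rangle\langle0^m|\otimes\rho)V^\dagger(O\otimes I)\big].$$
One *run* measures $\{(I\pm O)/2\}$.

**Readout polynomials.** Let $F$ be the free group on $a_0,a_1$, with identity $e$. Replacing $U_b$ by $a_b$ turns $V$ into a unitary element of $M_d(\mathbb CF)$, where $d=2^m$. We call such an element a *circuit of width $d$ and length at most $L$*. The *readout polynomial* $p=\langle0^m|V^\dagger OV|0^m\rangle\in\mathbb CF$ satisfies $f(U)=\operatorname{Tr}[\rho\,p(U)]$. We identify a bit string $u\in\{0,1\}^k$ with the positive word $a_{u_1}\cdots a_{u_k}$. Logarithms have base two.

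**Two easy reductions.** For a single data unitary, $p$ is a bounded real trigonometric polynomial. One processing qubit then reproduces any $T$-slot network with $O(T)$ slots [16]. Two data unitaries are therefore the first case of interest.

Also, a $T$-slot network with rank-one controls never needs more than $\lceil\log(T+1)\rceil$ processing qubits. To see this, commute all processing gates to the end and absorb them into $O$. The processing register then stays in the span of $|0^m\rangle$ and the $T$ rotated control vectors. So logarithmic width always suffices for the rank-one model at polynomial depth.

## 3 Supervised Learning with Non-commuting Data

### 3.1 A classification task

Let $M$ exceed a suitable absolute constant, and put $w=2^M$ and $\ell=\lfloor w^{1/4}\rfloor$. Define
$$\psi=2^{-\ell/2}\sum_{u\in\{0,1\}^\ell}(-1)^{q(u)}u\in\mathbb CF,\qquad q(u)=\sum_{t=1}^{|u|-M}u_tu_{t+M}.$$
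Viewed as an $\ell$-qubit state, the coefficient vector of $\psi$ consists of $M$ interleaved linear cluster states.

**Definition 1 (Dataset).** For $n\ge w$, a sample $(U,y)$ of $\mathcal D_{M,n}$ is drawn as follows.

1. Draw uniform $2^n\times2^n$ permutation matrices $\pi=(\pi_0,\pi_1)$. Condition on the event $\mathcal G$ that $\langle0^n|g(\pi)|0^n\rangle=0$ for all $g\ne e$ of length at most $w^{3/4}$.
2. Draw a uniform label $y=\pm1$. Form the vector $|\phi_y\rangle=(I+y\psi(\pi))|0^n\rangle/\sqrt2$, which has unit norm on $\mathcal G$.
3. Draw a Haar unitary $B$ subject to $B|0^n\rangle=|\phi_y\rangle$, and set $U_b=B^\dagger\pi_bB$.

### 3.2 A classifier of logarithmic width

On $M$ qubits, let
$$A_b|c_1\cdots c_M\rangle=2^{-1/2}(-1)^{bc_M}|b\,c_1\cdots c_{M-1}\rangle .$$
Then $A_b=E_bG$, where $G$ is unitary and $E_b$ projects the first qubit onto $|b\rangle$. Hence $\mathbb A=A_0\otimes a_0+A_1\otimes a_1$ is a circuit of width $w$. It satisfies
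$$\langle+^M|\mathbb A^\ell|0^M\rangle=\psi/\sqrt w. \tag{1}$$
This is an operator-valued relative of Forrelation [17], and it writes its word by sequential cluster-state generation [18].

> **Proposition 1.** There is an $(M+1,w^2)$-network with rank-one controls and probe $|0^n\rangle$ such that $y\,f(U)\ge1/6$ for every sample of $\mathcal D_{M,n}$.

The network amplifies (1) and applies a Hadamard test. The proof is in Appendix C.2.

### 3.3 Algebraic structure of narrow QRENN

We work on $\mathbb C^w\otimes\mathbb C^d\otimes\ell^2(F)$ and suppress identity factors. For $X=\sum_gX(g)g\in M_d(\mathbb CF)$, let $R(X)$ be the operator with $d\times d$ blocks
$$R(X)[x,z]=X(x^{-1}z),\qquad x,z\in F.$$
The map $R$ is a $*$-representation. It commutes with the left translations $\lambda(g)\delta_z=\delta_{gz}$.

Let $Q_b$ project onto the reduced words beginning with $a_b$, and set
$$S=\sum_bA_b\otimes\lambda(a_b),\qquad\Theta_0=\sum_bE_b\otimes Q_b,\qquad\Theta_i=S^i\Theta_0S^{-i}.$$
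The operator $S$ is unitary, and the projections $\Theta_i$ decrease with $i$ (Lemma S1). We write $\Theta_i^\perp=I-\Theta_i$.

**Definition 2 (Propagation amplitude).** For $k\ge1$, let $\gamma_k(X)=\|\Theta_0^\perp R(X)\Theta_{k-1}\|$.

This is the largest amplitude with which $X$ crosses $k$ steps of the chain. The wide circuit has $\gamma_k(\mathbb A^k)=1$.

> **Proposition 2.** Let $m\le M$ and $L\ge w$, and put
> $$\Delta=M-m,\qquad s=\Big\lfloor\tfrac14\,2^{\Delta^2/(256\log L)}\Big\rfloor .$$
> Every circuit $X$ of width $2^m$ and length at most $2L$ satisfies $\gamma_\ell(X)\le L^{22}2^{-s}$.

The proof is in Appendix B, and we outline it here. An observable $\mathcal N_k$ counts the $k$-letter windows of a word that look locally like $\psi$. It controls propagation through $\gamma_k(X)^2\le2^{-\Delta}\langle X,\mathcal N_kX\rangle$, which is where narrowness enters.

A product of two words creates fewer than $k$ new windows, however much cancellation occurs. This is the idea behind Brooks' counting quasimorphisms [19], applied here to superpositions of words. Together with Haagerup's inequality [20], it shows that a product of $2^{\Delta/8}$ circuits with negligible $\gamma_k$ still has small $\gamma_k$. An operator analogue of Hoffmann-Jørgensen's inequality [21] then makes the amplitude negligible again at a moderately larger $k$, and we iterate.

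## 4 Absence of Efficient Narrow Classifiers

Our main result says that the output of a narrow network is essentially constant on the dataset, for every choice of its parameters.

> **Proposition 3.** Let $m,L,s$ be as in Proposition 2. For every $(m,L)$-network, with any probe, there is a number $c\in[-1,1]$ such that
> $$\mathbb E_{\mathcal D_{M,n}}|f(U)-c|\le L^{23}2^{-s}+O(L^32^{-n/2}).$$

The proof is in Appendix C.3. It passes from the free group to $n$ qubits by the polynomial method of [22].

**Corollary 4.** *Let $n$ be large and $M=\lfloor\log n\rfloor$. Let $m\le M$, and suppose that $L_*=\lfloor2^{\Delta^2/(1024\log M)}\rfloor$ is at least $n$. Consider a classifier that makes adaptively chosen runs of networks with $m$ processing qubits and post-processes the outcomes arbitrarily. If its accuracy on $\mathcal D_{M,n}$ is at least $2/3$, then its worst-case total number of slots exceeds $L_*$.*

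*Proof.* For $L=L_*$ we have $s\ge\lfloor M^4/4\rfloor$ and $\log L\le M^2$. The bound in Proposition 3 is therefore at most $2^{-M^3}$. Suppose at most $L_*$ slots are used in total. Then at most $L_*$ runs depend on the data.

Compare the classifier with the process in which each run returns $\pm1$ with probabilities $(1\pm c)/2$, using that network's constant $c$. This process is independent of $(U,y)$. Replace the runs one at a time, always drawing the earlier history from the independent process. The expected total variation distance between the two transcripts is then at most $L_*2^{-M^3}$. Hence the accuracy is $1/2+o(1)$. ∎

For fixed $\delta>0$ and $m\le(1-\delta)\log n$, this gives $n^{\Omega(\log n/\log\log n)}$ slots, against $n^2$ in Proposition 1. In the same range, every polynomial-depth network has $\mathbb E|f-c|\le\exp(-n^{\Omega(1)})$. The cost is already superpolynomial when only $\omega(\sqrt{\log n\log\log n})$ qubits are removed.

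### 4.1 Compression to two processing qubits

The lower bound is optimal up to the factor $\log\log n$ in the exponent.

> **Proposition 5.** Let $m,T\ge1$ and $0<\epsilon\le1/2$. For every $(m,T)$-network there is a network with two processing qubits, rank-one controls and
> $$(2^mT/\epsilon)^{O(\log(T/\epsilon))}$$
> slots whose output differs from it by at most $\epsilon$. The same gates work for all data of all dimensions and for every common probe.

The proof, in Appendix D, is an approximate unitary version of the Ben-Or–Cleve construction [23].

## 5 Application to Hamiltonian Classification

One task in [1] concerns involutory Hamiltonians $J$, embedded through the generator $\frac\pi2(I-J)$. Their weighted model also trains the evolution time. Up to processing gates, its slots are $e^{i\varphi\Pi\otimes J}$ with arbitrary real $\varphi$. From a sample of $\mathcal D_{M,n}$, define three involutions on $n+1$ qubits:
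$$J_b=|0\rangle\langle1|\otimes U_b+|1\rangle\langle0|\otimes U_b^\dagger\quad(b=0,1),\qquad J_2=\sigma^x\otimes I.$$

**Corollary 6.** *Let $M=\lfloor\log n\rfloor$. A QRENN with $M+1$ processing qubits and $2n^2$ slots classifies $(J_0,J_1,J_2)$ with margin $1/6$. For fixed $\delta>0$, weighted QRENNs with at most $(1-\delta)\log n$ processing qubits need $n^{\Omega(\log n/\log\log n)}$ slots in total to reach accuracy $2/3$.*

*Proof.* We have $e^{i\frac\pi2(I-J)}=J$. When the extra qubit is in $|0\rangle$, the products $J_bJ_2$ and $J_2J_b$ act as $U_b$ and $U_b^\dagger$. Proposition 1 gives the first claim.

For the second, count the extra qubit as a processing qubit. Then $J_b=C_b^\dagger J_2C_b$, where $C_b=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes U_b$. A weighted slot therefore costs at most two ordinary slots, whatever $\varphi$ is.

The probe may entangle the extra qubit with the others. Expanding that qubit in Pauli matrices writes the probe as a real combination of product states, with total absolute weight at most four. Proposition 3 thus applies with parameters $(m+1,2L)$ and an extra factor four. The proof of Corollary 4 completes the argument. ∎

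## 6 Concluding Remarks and Discussion

For polynomial-depth QRENNs with rank-one controls, a logarithmic processing register is always sufficient and is sometimes necessary. On our dataset, narrowness flattens the classification loss at every parameter value, so no initialization or optimizer can help. The result concerns expressive power with black-box data. We make no claim that gradient descent finds the wide classifier.

Non-commutativity is essential to the proof. With many scalar inputs $U_j=\pm1$, a QRENN is a unitary branching program, and one qubit already computes $\mathsf{NC}^1$ at polynomial depth [24]. A similar separation for such inputs would imply a lower bound against $\mathsf{NC}^1$.

We have not closed the $\log\log n$ gap between the exponents, which comes from the polynomial loss in Haagerup's inequality. We also leave open whether Proposition 5 holds with a single processing qubit, and whether the lower bound survives mid-circuit measurements with feed-forward.

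## References

1. M. Jing, E. Huang, X. Shi, S. Zhang, X. Wang. Quantum recurrent embedding neural network. arXiv:2506.13185.
2. J. McClean et al. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.* 9 (2018).
3. M. Ragone et al., arXiv:2309.09342; E. Fontana et al., arXiv:2309.07902.
4. G. Kato, M. Owari, K. Maruyama. Hilbert space structure induced by quantum probes. arXiv:1803.11128.
5. G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.
6. Z. Shen et al. Quantum algorithms for multivariable polynomial transformations. arXiv:2610.08714.
7. S. Chakraborty et al. Quantum singular value transformation without block encodings. arXiv:2504.02385.
8. F. Vasconcelos, A. Gilyén. Methods for reducing ancilla-overhead in block encodings. arXiv:2507.07900.
9. Free-reflection quantum signal processing. arXiv:2612.21570.
10. Y. Zhang, C. Shao. Quantum space-depth tradeoffs for coherent block encodings. arXiv:2607.01843.
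11. Z. Hao, Z. Huang, Q. Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763.
12. M. Gao, Z. Ji, Z. Xie. Quantum query advantage requires space. arXiv:2609.29497.
13. N. Nisan. Lower bounds for non-commutative computation. STOC 1991.
14. P. Chatterjee. Separating ABPs and some structured formulas in the non-commutative setting. arXiv:2103.00864.
15. S. Tavenas, N. Limaye, S. Srinivasan. Set-multilinear and non-commutative formula lower bounds for iterated matrix multiplication. STOC 2022.
16. Y. Wang, L. Zhang, Z. Yu, X. Wang. Quantum phase processing and its applications in estimating phase and entropies. *Phys. Rev. A* 108 (2023).
17. S. Aaronson, A. Ambainis. Forrelation. STOC 2015.
18. N. Lindner, T. Rudolph. Proposal for pulsed on-demand sources of photonic cluster state strings. *Phys. Rev. Lett.* 103 (2009).
19. R. Brooks. Some remarks on bounded cohomology. *Ann. of Math. Stud.* 97 (1981).
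20. U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50 (1979).
21. J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.* 52 (1974).
22. C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.
23. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21 (1992).
24. F. Ablayev, C. Moore, C. Pollett. Quantum and stochastic branching programs of bounded width. ICALP 2002.
25. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

---

# Appendix

## A Notation and Background

We write $x\cdot z$ for a product of reduced words in which nothing cancels. The degree of $X\in M_d(\mathbb CF)$ is the largest word length in its support. We use
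$$\langle X,Y\rangle=\frac1d\sum_g\operatorname{Tr}[X(g)^\dagger Y(g)],\qquad\|X\|_2^2=\langle X,X\rangle,\qquad\|X\|=\sup_U\|X(U)\|.$$
The supremum is over pairs of unitaries on arbitrary Hilbert spaces. Thus $\|X\|_2\le\|R(X)\|\le\|X\|$. The unnormalized Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. We use three known facts.

**Haagerup's inequality [20].** If $f\in\mathbb CF$ is supported on words of length $r$, then $\|R(f)\|\le(r+1)\|f\|_2$. Applying Cauchy–Schwarz over lengths and matrix entries gives
$$\|R(X)\|\le\sqrt d\,(\Lambda+1)^{3/2}\|X\|_2\qquad\text{if }\deg X\le\Lambda. \tag{S1}$$

**Markov's inequality.** A real polynomial $P$ of degree at most $r$ satisfies $\max_{[0,a]}|P'|\le(2r^2/a)\max_{[0,a]}|P|$.

**Amplitude amplification [25].** Let $V$ be unitary, $h=\langle0|V|0\rangle$, $Z=I-2|0\rangle\langle0|$ and $\kappa=2j+1$. Then
$$\langle0|(-VZV^\dagger Z)^jV|0\rangle=h\,\varphi_\kappa(h^\dagger h),\qquad\varphi_\kappa(\sin^2\theta)=\frac{\sin\kappa\theta}{\sin\theta}. \tag{S2}$$
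Here $\varphi_\kappa$ is a polynomial. The identity holds over $\mathbb CF$ because finite-dimensional unitary representations separate its elements.

## B Propagation Bounds for Narrow Circuits

Throughout this section, circuits have width $d\le w$.

### B.1 Counting windows

Let $k\ge2M$. For $u\in\{0,1\}^k$ put $A_u=A_{u_1}\cdots A_{u_k}$, and let $u^{\rm first}$ and $u^{\rm last}$ be its first and last $M$ bits. Iterating the definition of $A_b$ gives
$$A_u|c\rangle=2^{-k/2}(-1)^{q(u)+\sum_jc_ju^{\rm last}_j}|u^{\rm first}\rangle. \tag{S3}$$
This proves (1).

Define a $2^k\times2^k$ matrix by $P_k(u,v)=w\operatorname{Tr}(A_u^\dagger A_v)$. By (S3), this entry equals $2^{2M-k}(-1)^{q(u)+q(v)}$ if $u$ and $v$ share their first and last $M$ bits, and it vanishes otherwise. So $P_k$ is the conjugate of $I^{\otimes M}\otimes|+\rangle\langle+|^{\otimes(k-2M)}\otimes I^{\otimes M}$ by $\operatorname{diag}((-1)^q)$. That is,
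$$P_k=\prod_{t=M+1}^{k-M}\tfrac12\big(I+\sigma^z_{t-M}\sigma^x_t\sigma^z_{t+M}\big). \tag{S4}$$

For $i\ge0$, define $P_{k,i}$ on $\ell^2(F)$ as follows. If positions $i+1,\dots,i+k$ of a reduced word exist and hold positive letters, apply $P_k$ to those letters. Otherwise annihilate the word.

The matrix $P_k$ never changes the first or last letter of the window, so words stay reduced. Each $P_{k,i}$ is therefore a projection preserving word length and the pattern of positive and negative letters. The stabilizers in (S4) commute with all their translates, so the $P_{k,i}$ commute with each other.

Put $\mathcal N_k=\sum_iP_{k,i}$, acting entrywise on matrices. Let $\mathcal F_r$ be the span of its finitely supported eigenvectors with eigenvalue at most $r$.

**Lemma S1.** *The projections $\Theta_i$ decrease. Hence $\gamma_k$ is nonincreasing in $k$, and $\|\Theta_i^\perp R(X)\Theta_{i+k-1}\|=\gamma_k(X)$ for all $i$. The operator $\mathbf T_k(X)=\Theta_0^\perp R(X)\Theta_{k-1}S^k$ has norm $\gamma_k(X)$ and blocks*
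$$\mathbf T_k(X)[x,z]=\sum_{\substack{u\in\{0,1\}^k\\ x^{-1}\cdot u\cdot z\text{ reduced}}}A_u\otimes X(x^{-1}uz). \tag{S5}$$
*If $k\ge2M$ and $X$ is a circuit of length at most $\Lambda$, then*
$$\gamma_k(X)^2\le\frac dw\langle X,\mathcal N_kX\rangle\le wd\Lambda\,\gamma_k(X)^2. \tag{S6}$$

*Proof.* Vectors in the range of $\Theta_0$ involve only words beginning with a positive letter. On such words, $S$ prepends $a_b$ without cancellation and puts the first qubit in $|b\rangle$. Thus $\Theta_1\le\Theta_0$, and conjugation by $S^i$ gives $\Theta_{i+1}\le\Theta_i$. The norm identity holds because $S$ commutes with $R(X)$.

Next, $\Theta_{k-1}S^k=\Theta_0\Theta_1\cdots\Theta_{k-1}S^k=(\Theta_0S)^k$. This operator equals $\sum_uA_u\otimes S_u$, where $S_u\delta_z=\delta_{uz}$ if $u\cdot z$ is reduced and $S_u\delta_z=0$ otherwise. Since $E_bA_u=\delta_{b,u_1}A_u$, we get
$$\mathbf T_k(X)=\sum_uA_u\otimes(I-Q_{u_1})R(X)S_u,$$
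which is (S5).

Now sum the squared Hilbert–Schmidt norms of the blocks, using $\operatorname{Tr}(A_u^\dagger A_v)=P_k(u,v)/w$. The blocks with $|x|=i$ contribute $\frac dw\langle X,P_{k,i}X\rangle$. Hence
$$\|\mathbf T_k(X)\|_{\rm HS}^2=\frac dw\langle X,\mathcal N_kX\rangle .$$

For (S6) it remains to show $\operatorname{rank}\mathbf T_k(X)\le wd\Lambda$. This rank is at most that of $\Theta_0^\perp R(X)\Theta_0$. The latter is subadditive under products, because
$$\Theta_0^\perp RR'\Theta_0=(\Theta_0^\perp R\Theta_0)R'\Theta_0+\Theta_0^\perp R(\Theta_0^\perp R'\Theta_0).$$
It is zero for a processing gate. For a slot, (S5) with $k=1$ has only the block $[e,e]$, whose rank is at most $wd$. ∎

**Lemma S2.** *For $k\ge 2M$, we have $\mathcal F_r\,\mathcal F_{r'}\subseteq\mathcal F_{r+r'+k-1}$.*

*Proof.* By linearity, consider scalar elements $f,f'$, each supported on a single word length. We may take them to be joint eigenvectors of the $P_{k,i}$, with at most $r$ and $r'$ eigenvalues equal to one.

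Every pair of reduced words is uniquely of the form $(x\cdot v,\ v^{-1}\cdot z)$ with $x\cdot z$ reduced. Group the terms of $ff'$ by $v$, by the last letter $c$ of $x$, and by the first letter $c'$ of $z$. An empty word counts as a separate value of $c$ or $c'$. Then $ff'$ is a sum of cancellation-free products $f_{v,c}\,f'_{v,c'}$, where
$$f_{v,c}=\sum_{\substack{x\text{ ends in }c\\ x\cdot v\text{ reduced}}}f(xv)\,x,\qquad f'_{v,c'}=\sum_{\substack{z\text{ begins with }c'\\ v^{-1}\cdot z\text{ reduced}}}f'(v^{-1}z)\,z.$$

A window projection lying inside $x$ changes neither $v$ nor the last letter of $x$. It therefore commutes with the map $f\mapsto f_{v,c}$. So $f_{v,c}$ is zero or a joint eigenvector with at most $r$ ones. The same argument applies to $f'_{v,c'}$ with $r'$.

A cancellation-free product is a tensor product. Windows inside either factor keep their eigenvalues, and at most $k-1$ windows meet both factors. ∎

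### B.2 Products of many circuits

**Lemma S3.** *Let $k\ge2M$ and $\Lambda\ge\max(w,K)$. Let $X=X_1\cdots X_K$ be a product of circuits of total length at most $\Lambda$. If $\gamma_k(X_j)\le\Lambda^{-8}$ for all $j$, then $\gamma_k(X)\le\sqrt{Kkd/w}$.*

*Proof.* Let $X_j'$ be the orthogonal projection of $X_j$ onto $\mathcal F_0$. This projection does not increase degree. Since $\mathcal N_k\ge1$ on the orthogonal complement of $\mathcal F_0$, (S6) gives
$$\|X_j-X_j'\|_2^2\le\langle X_j,\mathcal N_kX_j\rangle\le w^2\Lambda\cdot\Lambda^{-16}\le\Lambda^{-13}.$$
By (S1), $\|R(X_j-X_j')\|\le\theta:=2\Lambda^{-9/2}$. Each $R(X_j)$ is unitary and $K\theta\le1$. Hence $X'=X_1'\cdots X_K'$ satisfies
$$\|X-X'\|_2\le\|R(X-X')\|\le(1+\theta)^K-1\le4\Lambda^{-7/2}.$$

By Lemma S2, $X'\in\mathcal F_{(K-1)(k-1)}$. The component of $X$ orthogonal to this subspace thus has norm at most $4\Lambda^{-7/2}$. Also $\mathcal N_k\le\Lambda$ on elements of degree at most $\Lambda$. Therefore
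$$\langle X,\mathcal N_kX\rangle\le(K-1)(k-1)+16\Lambda^{-6}\le Kk.$$
The first inequality of (S6) finishes the proof. ∎

Fix $K\ge2$. Let $\Gamma_h(k)$ be the supremum of $\gamma_k$ over circuits of length at most $K^h$.

**Lemma S4.** *For all $k,r\ge1$,*
$$\Gamma_{h+1}(r+3k)\le K\,\Gamma_{h+1}(k)\,\Gamma_{h+1}(r)+2K\,\Gamma_h(k).$$

*Proof.* Write $R(X)=R_1\cdots R_K$, where each factor represents a circuit of length at most $K^h$. Put
$$B_t=[R_t,\Theta_{2k}]=\Theta_{2k}^\perp R_t\Theta_{2k}-\Theta_{2k}R_t\Theta_{2k}^\perp,$$
so that $\|B_t\|\le1$. Let $j=r+3k-1$. Since $\Theta_0^\perp\Theta_{2k}=0$ and $\Theta_{2k}\Theta_j=\Theta_j$,
$$\Theta_0^\perp R(X)\Theta_j=\Theta_0^\perp[R(X),\Theta_{2k}]\Theta_j=\sum_{t=1}^K\Theta_0^\perp R_{<t}B_tR_{>t}\Theta_j.$$

Both $\Theta_k^\perp B_t=\Theta_k^\perp R_t\Theta_{2k}$ and $B_t\Theta_{3k}=\Theta_{2k}^\perp R_t\Theta_{3k}$ have norm at most $\Gamma_h(k)$. Replacing $B_t$ by $\Theta_kB_t\Theta_{3k}^\perp$ therefore changes the $t$-th term by at most $2\Gamma_h(k)$. After the replacement, that term has norm at most
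$$\|\Theta_0^\perp R_{<t}\Theta_k\|\,\|\Theta_{3k}^\perp R_{>t}\Theta_j\|\le\Gamma_{h+1}(k)\,\Gamma_{h+1}(r).\qquad∎$$

### B.3 Proof of Proposition 2

Since $\gamma_\ell\le1$, we may assume $2^s>L^{22}$. Then $s\ge1$, so $\Delta^2\ge256\log L\ge256M$. In particular, $\Delta\ge16$ and $2M\le2^{2\sqrt M}\le2^{\Delta/8}$.

Put $K=2^{\lfloor\Delta/8\rfloor}\ge4$. Let $H$ be least with $K^H\ge2L$, and let $\Lambda=K^H$. Then $\Lambda\le2KL\le L^2$ and $H\le32(\log L)/\Delta$. For $0\le h\le H$, define
$$k_h=2M(4s)^h,\qquad\eta_h=(8K)^h2^{-s}.$$
The definition of $s$ gives $(4s)^H\le2^{\Delta/8}$, and we have $8K\le K^{5/2}$. Consequently,
$$k_h\le2^{\Delta/4},\qquad k_H\le\ell,\qquad\eta_h\le L^52^{-s}\le\Lambda^{-8}.$$

We show by induction that $\Gamma_h(k_h)\le\eta_h$. For $h=0$ the circuits have degree at most one, so $\Gamma_0(k_0)=0$ by (S5).

Suppose the claim holds for some $h<H$. Lemma S3 gives
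$$K\,\Gamma_{h+1}(k_h)\le K^{3/2}k_h^{1/2}2^{-\Delta/2}\le2^{-3\Delta/16}\le\tfrac12.$$
Lemma S4 now reads
$$\Gamma_{h+1}(r+3k_h)\le\tfrac12\Gamma_{h+1}(r)+2K\eta_h.$$
Apply this $s$ times, starting at $r=k_h$. Since $(3s+1)k_h\le k_{h+1}$, we obtain
$$\Gamma_{h+1}(k_{h+1})\le2^{-s}+4K\eta_h\le\eta_{h+1}.$$
This completes the induction, and $\gamma_\ell(X)\le\Gamma_H(k_H)\le L^52^{-s}$. ∎

## C Proofs for the Classification Task

### C.1 From the free group to $n$ qubits

The next lemma adapts the method of [22].

**Lemma S5.** *Let $f\in\mathbb CF$ have degree at most $r$, with $r\ge1$. For independent uniform $N\times N$ permutation matrices $\pi_0,\pi_1$ and any basis vector $|i\rangle$,*
$$\Phi(N):=\mathbb E\,\big|\langle i|f(\pi)|i\rangle-f(e)\big|^2=O(r^4\|f\|^2/N).$$

*Proof.* Normalize $\|f\|=1$, so that $\Phi\le4$. We have
$$\Phi(N)=\sum_{g,g'\ne e}\overline{f(g)}f(g')\,\Pr[g(\pi)\text{ and }g'(\pi)\text{ fix }i].$$
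Split each event according to the rooted, edge-labelled graph traced by the two closed paths. Suppose this graph has $v$ vertices and $e_b$ edges labelled $a_b$. It is connected and contains a cycle, because a nontrivial reduced word does not backtrack. Hence $v\le e_0+e_1\le2r$.

For $N\ge2r$ and $x=1/N$, the graph has probability
$$x^{e_0+e_1-v+1}\,\frac{\prod_{j=1}^{v-1}(1-jx)}{\prod_b\prod_{j=1}^{e_b-1}(1-jx)}.$$
Put $D(x)=\prod_{j=1}^{2r-1}(1-jx)^2$. It follows that $D(1/N)\Phi(N)=P(1/N)$ for a real polynomial $P$ of degree at most $4r$ with $P(0)=0$. Moreover, $|P(1/N)|\le4$ for all $N\ge2r$.

Let $N_0=32r^2$, and let $\mu$ be the maximum of $|P|$ on $[0,1/N_0]$. Markov's inequality gives $|P'|\le N_0^2\mu$ there. Every point of this interval is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$. Thus $\mu\le4+\mu/2$, so $\mu\le8$.

For $N\ge N_0$ we conclude that $|P(1/N)|\le8N_0^2/N$, while $D(1/N)\ge7/8$. For $N<N_0$ the claim follows from $\Phi\le4$. ∎

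Apply the lemma to each nontrivial word of length at most $w^{3/4}\le n^{3/4}$. There are $2^{O(n^{3/4})}$ such words, so $\Pr(\mathcal G)\ge1/2$ for large $M$. Conditioning on $\mathcal G$ therefore at most doubles the bound in Lemma S5.

For a readout polynomial $p$, put $p_y=\frac12(1+y\psi^\dagger)\,p\,(1+y\psi)$. Then
$$\langle\phi_y|p(\pi)|\phi_y\rangle=\langle0^n|p_y(\pi)|0^n\rangle,\qquad p_y(e)=c_0+y\operatorname{Re}\langle\psi,p\rangle, \tag{S7}$$
where $c_0=\frac12[p(e)+(\psi^\dagger p\psi)(e)]\in[-1,1]$.

### C.2 Proof of Proposition 1

We first show that $\|\psi^\dagger\psi\|_2^2\le5$. Let $\rho_j$ be the reduced state of the last $j$ qubits of $\psi$. The coefficient of $e$ in $\psi^\dagger\psi$ is one. Every other word in its support is $u^{-1}\cdot v$, with $u,v$ positive of equal length $j$ and with different first letters. Its coefficient is $\rho_j(u,v)$.

The cut defining $\rho_j$ severs $\min(j,\ell-j,M)$ cluster chains, and each contributes a factor $1/2$ to the purity. Hence
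$$\|\psi^\dagger\psi\|_2^2\le\sum_{j=0}^\ell2^{-\min(j,\ell-j,M)}\le4+\frac{\ell+1}w\le5.$$

Let $V$ be $\mathbb A^\ell$ followed by Hadamard gates on all $M$ qubits, so that $h=\langle0|V|0\rangle=\psi/\sqrt w$. Choose an odd $\kappa=2j+1$ with $t=\kappa/\sqrt w\in[1/2,3/4]$. Apply a Hadamard test, using one more qubit, to the circuit in (S2). Its readout polynomial is
$$p=\tfrac12(h_\kappa+h_\kappa^\dagger),\qquad h_\kappa=h\,\varphi_\kappa(h^\dagger h).$$
Each controlled $\mathbb A^{\pm1}$ takes $w$ rank-one slots, so the total is $\kappa\ell w\le w^2$.

Since $\deg p_y\le(\kappa+2)\ell\le w^{3/4}$, the event $\mathcal G$ gives $f(U)=p_y(e)$ exactly. Every word of $\psi$ and of $h_\kappa$ has exponent sum $\ell$. Thus $c_0=0$ and $\langle\psi,h_\kappa^\dagger\rangle=0$.

Using $|\sin i\theta|\le|i||\sin\theta|$ for integers $i$, we get
$$\varphi_\kappa(\sin^2\theta)=\kappa-2\sum_{i=-j}^j\sin^2(i\theta)\ge\kappa-\frac{\kappa^3}6\sin^2\theta .$$
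The coefficient of $e$ is a positive functional, and $0\le h^\dagger h\le1$. Therefore
$$2y\,f(U)=\sqrt w\,\big(h^\dagger h\,\varphi_\kappa(h^\dagger h)\big)(e)\ge t-\frac{t^3}6\|\psi^\dagger\psi\|_2^2\ge t-\frac56t^3\ge\frac13.\qquad∎$$

### C.3 Proof of Proposition 3

The observable $O$ is the average of the two unitaries $O\pm i\sqrt{I-O^2}$. So $X=V^\dagger OV$ is an average of two circuits of length at most $2L$. By (1) and (S5),
$$\langle\psi,p\rangle=\sqrt w\,\langle+^M,0^m|\,\mathbf T_\ell(X)[e,e]\,|0^M,0^m\rangle .$$
Proposition 2 gives $|\langle\psi,p\rangle|\le L^{23}2^{-s}$.

By (1) we have $\|\psi\|\le\sqrt w$, so $\|p_y\|\le2w\le2L$. Also $\deg p_y\le4L$. Lemma S5 and (S7) yield
$$\mathbb E\,\big|\langle\phi_y|p(\pi)|\phi_y\rangle-c_0\big|\le L^{23}2^{-s}+O(L^32^{-n/2}).$$
This is the claim for the probe $|0^n\rangle$.

Any other pure probe is mapped by $B$ to $\alpha|\phi_y\rangle+\beta|\xi\rangle$. Here $\alpha,\beta$ are fixed, and $\xi$ is a uniform unit vector orthogonal to $\phi_y$. Put $N=2^n$ and condition on $(\pi,y)$. The standard moments of a uniform unit vector show that
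$$\langle\phi_y|p(\pi)|\xi\rangle\qquad\text{and}\qquad\langle\xi|p(\pi)|\xi\rangle-\tfrac1N\operatorname{Tr}p(\pi)$$
both have mean square $O(1/N)$. Averaging Lemma S5 over $i$ shows that $\frac1N\operatorname{Tr}p(\pi)-p(e)$ has mean square $O(L^4/N)$.

The claim follows with $c=|\alpha|^2c_0+|\beta|^2p(e)$. Mixed probes follow by convexity. ∎

## D Compression to Two Processing Qubits

Label the two-qubit basis by $1,\dots,4$. For $x\in\mathbb CF$ and $i\ne j$, put
$$D_{ij}(x)=|i\rangle\langle j|\otimes x-|j\rangle\langle i|\otimes x^\dagger .$$
Direct multiplication gives $[D_{13}(x),D_{32}(x')]=D_{12}(xx')$. All estimates below are in the norm $\|\cdot\|$, so they are uniform in the data.

**Lemma S6.** *Let $J\ge2$ be a power of two and $0<\epsilon\le1/2$. Let $Y_1,\dots,Y_J\in M_r(\mathbb CF)$ be contractions whose entries have the form $\alpha+\beta g$, with $g$ a letter. Put $z=(Y_1\cdots Y_J)_{11}$. Some circuit of width four with $(rJ/\epsilon)^{O(\log J)}$ rank-one slots is within $O(\epsilon)$ of $e^{\frac\pi4D_{12}(z)}$.*

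*Proof.* Choose $\tau=\Theta(\epsilon/(r^2J))$, with a small enough constant and with $1/(16\tau)$ an integer. Say that a circuit $C$ *encodes* $x$ if $\|C-I\|\le3\tau$ and $C_{12}=\tau x$.

*Entries.* Let $C_g$ be the slot applying $g$ under the control $|2\rangle\langle2|$. Then $e^{\tau D_{12}(\beta g)}=C_g^\dagger e^{\tau D_{12}(\beta)}C_g$. Since $|\alpha|,|\beta|\le1$, the two-slot circuit $e^{\tau D_{12}(\alpha)}e^{\tau D_{12}(\beta g)}$ encodes $\alpha+\beta g+O(\tau)$.

*Cleaning.* Suppose $C=I+\tau\Xi$ encodes $x$. Unitarity gives $\Xi^\dagger=-\Xi+O(\tau)$. With $Z_i=I-2|i\rangle\langle i|$, define
$$C'=CZ_1C^\dagger Z_1,\qquad C''=C'Z_2C'^\dagger Z_2 .$$
The map $\Xi\mapsto\Xi-Z_i\Xi Z_i$ doubles the entries with exactly one index equal to $i$ and removes all others. Hence $C''=I+4\tau D_{12}(x)+O(\tau^2)$. Permuting the basis gives the same for any $D_{ij}(x)$.

*Products.* Suppose all entries of two matrices $Y,Y'$ of norm at most $\sqrt2$ are encoded. The group commutator of the cleaned circuits for $D_{13}(Y_{ik})$ and $D_{32}(Y'_{kj})$ is
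$$I+16\tau^2D_{12}(Y_{ik}Y'_{kj})+O(\tau^3).$$
The product of these commutators over $k$ is within $O(r\tau^3)$ of the unitary $e^{16\tau^2D_{12}((YY')_{ij})}$. Its power $1/(16\tau)$ is therefore
$$I+\tau D_{12}((YY')_{ij})+O(r\tau^2).$$
We have thus encoded all entries of a matrix within $O(r^2\tau)$ of $YY'$. The number of slots per entry has grown by a factor at most $r/\tau$.

*Recursion.* Apply the product step along a balanced binary tree. Let $\varepsilon_h$ be the largest matrix-norm error at height $h$. For an absolute constant $C_0$,
$$\varepsilon_0\le C_0r^2\tau,\qquad1+\varepsilon_{h+1}\le(1+\varepsilon_h)^2(1+C_0r^2\tau).$$
So $1+\varepsilon_h\le(1+C_0r^2\tau)^{2J}\le1+\epsilon/3$. This also maintains the norm bound required by the product step.

At the root, a circuit with at most $2(r/\tau)^{\log J}$ slots encodes $z+O(\epsilon)$. Cleaning it and raising it to the power $\lfloor\pi/(16\tau)\rfloor$ gives the required circuit. ∎

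**Proof of Proposition 5.** Let $p$ be the readout polynomial, so $p=p^\dagger$ and $\|p\|\le1$. Write $\arcsin x=\sum_{j\ge0}c_jx^{2j+1}$, where $c_j>0$, $c_j=O((j+1)^{-3/2})$ and $\sum_jc_j=\pi/2$. Put
$$j_0=\lceil\epsilon^{-2}\rceil,\qquad z=\frac2\pi\sum_{j<j_0}c_jp^{2j+1}.$$
Then $z=z^\dagger$ and $\|\sin(\pi z/2)-p\|=O(\epsilon)$.

Each $p^{2j+1}$ is the top-left entry of $(|0^m\rangle\langle0^m|V^\dagger OV)^{2j+1}$. This is a product of $O(Tj_0)$ slots and constant contractions. Pad these products with identities and take their direct sum over $j<j_0$.

Let $|v\rangle$ have entry $\sqrt{2c_j/\pi}$ at the first coordinate of block $j$, and zeros elsewhere. Then $\|v\|\le1$. Multiplying the direct sum by $|1\rangle\langle v|$ on the left and by $|v\rangle\langle1|$ on the right puts $z$ in the form of Lemma S6, with $r=2^mj_0$ and $J=O(Tj_0)$.

Finally,
$$e^{\frac\pi4D_{12}(z)}|2\rangle=|1\rangle\otimes\sin(\pi z/4)+|2\rangle\otimes\cos(\pi z/4).$$
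Starting from $|2\rangle$ and measuring $|1\rangle\langle2|+|2\rangle\langle1|$ therefore gives the readout $\sin(\pi z/2)$. The circuit of Lemma S6 thus has a readout polynomial within $O(\epsilon)$ of $p$. Rescaling $\epsilon$ by a constant completes the proof. ∎
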